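# The Exact Range Of Stepsizes For A Modified Mann Algorithm With Composed Operators And Constant Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sow, Djitte and El Yekheir proved that a modified Mann algorithm converges strongly to a common solution of a convex minimization problem and a fixed point problem when the stepsize $\lambda$ and the Lipschitz constant $L$ of the gradient satisfy $\lambda L<2$. For constant relaxation parameters, and for objectives that are convex and smooth on the whole Hilbert space, we determine exactly how far this condition can be weakened. The algorithm converges strongly up to and including an explicit threshold. Above it, the iterates tend to infinity in examples of dimension at most three. The threshold for quasi-nonexpansive mappings can be strictly smaller than the one for nonexpansive mappings: when both relaxation parameters equal $1/2$, they are $2\sqrt3$ and $4$. An application to equilibrium problems is included.

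## 1 Introduction

Throughout, $H$ is a real Hilbert space, $K\subset H$ is closed and convex, and $g$ is a convex differentiable function whose gradient is $L$-Lipschitz, $L>0$. We write $\Omega$ for the solution set of

$$\min_{x\in K}g(x).$$

For each $\lambda>0$, $\Omega$ is the fixed point set of the gradient-projection mapping $P_K(I-\lambda\nabla g)$.

A mapping $T:K\to K$ is *quasi-nonexpansive* if $Fix(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in K$ and $p\in Fix(T)$. It is *firmly nonexpansive* if $2T-I$ is nonexpansive. To find a minimizer that is also fixed by two such mappings, Sow, Djitte and El Yekheir [12] proposed the algorithm

$$\begin{cases} z_n=\theta_nx_n+(1-\theta_n)T_1\circ T_2x_n,\\ y_n=\beta_nz_n+(1-\beta_n)P_K(I-\lambda\nabla g)z_n,\\ x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)y_n,\end{cases}\tag{1}$$

where $x_0\in K$, $\theta_n,\beta_n\in(0,1)$, and

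$$\alpha_n,\lambda_n\in(0,1),\qquad \alpha_n\to0,\qquad\lambda_n\to1,\qquad\sum_n(1-\lambda_n)\alpha_n=\infty.\tag{2}$$

**Theorem 1 ([12, Theorem 11])** *Suppose that $K$ is a closed convex cone, $T_1:K\to K$ is quasi-nonexpansive, $T_2:K\to K$ is firmly nonexpansive, $I-T_1\circ T_2$ is demiclosed at $0$, and $\Gamma=\Omega\cap Fix(T_1)\cap Fix(T_2)\ne\emptyset$. If (2) holds, $\theta_n$ and $\beta_n$ stay away from $0$ and $1$, and $0<\lambda L<2$, then $x_n\to P_\Gamma(0)$.*

Under-relaxation is known to permit larger steps. The composition rules of Bartz, Dao and Phan [4] and of Giselsson and Moursi [9] (see also [3]) show that

$$G=\beta I+(1-\beta)P_K(I-\lambda\nabla g)$$

is averaged when $\lambda L<2(1+\beta)$. This is the best bound we know of that applies to (1). Above $2(1+\beta)$ the mapping $G$ can increase the distance to a solution, as (20) below shows, so arguments based on Fejér monotonicity stop there. Cegielski [7] gave sharp conditions on the fixed points of compositions of relaxed operators, but these do not settle the convergence of (1).

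For minimization alone, arbitrary stepsizes are possible with a line search on the relaxation parameter [10], or in continuous time [1, 2, 6]. In those methods $g$ decreases along the trajectory. In (1) the fixed point step may increase it.

Two questions arise.

**Question 1:** Given $\beta_n\equiv\beta$ and $\theta_n\equiv\theta$, for exactly which stepsizes does the conclusion of Theorem 1 hold?

**Question 2:** Does the answer change when $T_1$ is nonexpansive?

We answer both for functions $g$ that are convex with $L$-Lipschitz gradient on all of $H$. (Theorem 1 is stated in [12] for functions given on $K$.) Put

$$t=1-\beta,\qquad A=\frac1t-\frac12,\qquad B=\frac{\theta}{2(1-\theta)},$$

and define

$$s_0=\frac2t,\qquad s_1=4t(A+B),\qquad s_2=\text{the positive root of }\ \pi(s):=s(s-s_1)+8B(s-2A).\tag{3}$$

For any sequences satisfying (2), Theorems 11–13 give the following necessary and sufficient conditions for strong convergence on every problem of a class.

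| Class of problems | Exact condition | For $\beta=\theta=\frac12$ |
|---|---|---|
| $T_1$ quasi-nonexpansive, as in Theorem 1 | $\lambda L\le\min\{s_1,s_2\}$ | $\lambda L\le2\sqrt3$ |
| $T_1$ nonexpansive | $\lambda L\le\min\{s_0,s_1\}$ | $\lambda L\le4$ |
| $T_1=T_2=I$ | $\lambda L\le s_0$ | $\lambda L\le4$ |

All three bounds are strictly larger than $2(1+\beta)$. The first two differ exactly when $s_1>2A$, and in particular whenever $\beta\le1/2$.

Our Lyapunov function adds a Bregman distance of $g$ to the squared distance from the solution. That device comes from the study of gradient-projection flows [1, 2, 6], and it is a Lur'e–Postnikov function in the language of control theory. The last step of the convergence proof follows Maingé [11].

## 2 Preliminaries

**Definition 1** *$I-T$ is demiclosed at $0$ if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.*

**Definition 2** *A problem $(H,K,g,T_1,T_2)$ is admissible if $g:H\to\mathbb R$ is convex with $L$-Lipschitz gradient and $K,T_1,T_2,\Gamma$ satisfy the hypotheses of Theorem 1.*

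**Lemma 2 ([5, Theorem 18.15])** *If $h:H\to\mathbb R$ is convex with $s$-Lipschitz gradient, then for all $z,z'\in H$,*

$$h(z')-h(z)\le\langle\nabla h(z'),z'-z\rangle-\frac1{2s}\|\nabla h(z')-\nabla h(z)\|^2,$$

$$\langle\nabla h(z')-\nabla h(z),z'-z\rangle\ge\frac1s\|\nabla h(z')-\nabla h(z)\|^2.$$

**Lemma 3 ([12, Lemma 10])** *If a quasi-nonexpansive $T_1:K\to K$ and a firmly nonexpansive $T_2:K\to K$ have a common fixed point, then $T_1\circ T_2$ is quasi-nonexpansive and $Fix(T_1\circ T_2)=Fix(T_1)\cap Fix(T_2)$.*

It is convenient to let $B>0$ be arbitrary in (3) and to work under the following assumption.

**(H)** $K$ is closed and convex, $0\in K$, and $g:H\to\mathbb R$ is convex with $L$-Lipschitz gradient. The mapping $S:K\to K$ satisfies $\Gamma:=\Omega\cap Fix(S)\neq\emptyset$ and

$$\|Sx-p\|^2\le\|x-p\|^2-2B\|Sx-x\|^2,\qquad x\in K,\ p\in Fix(S).\tag{4}$$

Under (H), $\Gamma$ is closed and convex. For an admissible problem, (H) holds with $S=\theta I+(1-\theta)T_1\circ T_2$ and $B=\theta/(2(1-\theta))$. This follows from Lemma 3 and the identity

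$$\|\theta x+(1-\theta)y\|^2=\theta\|x\|^2+(1-\theta)\|y\|^2-\theta(1-\theta)\|x-y\|^2.\tag{5}$$

**Lemma 4** *We have $2(1+\beta)<s_1$ and $2(1+\beta)<s_2<s_0=2A+1<4A$. If $s_1\le2A$, then $s_1\le s_2$. If $s_1>2A$, then $2A<s_2<s_1$, and the numbers*

$$b=\frac{s_2+4B}{2(A+B)},\qquad \nu=2B(2-b),\qquad\mu=\frac bt-1$$

*satisfy*

$$1<b<2,\qquad(t-b)s_2+Ab^2+B(2-b)^2=0,\qquad1+\nu<\mu<s_2-1.\tag{6}$$

**Proof.** Note that $s_1=2(1+\beta)+4tB$ and $2A>1$. The polynomial $\pi$ is negative on $[0,s_2)$ and positive on $(s_2,\infty)$. The comparisons therefore follow from

$$\pi(2+2\beta)=-\frac{8B(1+\beta)\beta^2}{t},\qquad\pi(s_0)=(s_0-2)^2,$$

$$\pi(s_1)=8B(s_1-2A),\qquad\pi(2A)=2A(2A-s_1).$$

Let $s_1>2A$. Then $2A<s_2<4A$ gives $1<b<2$. The expression in the middle of (6) equals $-\pi(s_2)/(4(A+B))=0$. Substituting $s_2=2Ab-\nu$ into it gives $\nu(b+2\beta)=2Ab(b-2t)$. Hence

$$\nu=(\mu-1)\frac{(1+\beta)b}{b+2\beta},\qquad s_2=(\mu+1)\frac{2+2\beta}{b+2\beta}.$$

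Since $\nu>0$ and $b<2$, the last part of (6) follows. ■

Assume (H), fix $p\in\Gamma$, and let $\lambda L\le s\le s_1$. Set

$$h(z)=\lambda\big(g(z)-g(p)-\langle\nabla g(p),z-p\rangle\big),\qquad E=\frac ts-\frac t{s_1}\ge0,$$

$$R(q,a,e)=\frac ts\|q\|^2+\langle q,a\rangle+A\|a\|^2+B\|e\|^2.$$

The function $h$ is convex and nonnegative, and its gradient is $s$-Lipschitz. With each $x\in K$ we associate

$$z=Sx,\quad y=Gz,\quad e=z-x,\quad q=\nabla h(z),\quad v=\frac q{2(A+B)},\quad\xi=e-v,$$

$$N=R(q,-e,e)=(A+B)\|\xi\|^2+E\|q\|^2.\tag{7}$$

**Lemma 5** *With this notation,*

$$\tfrac12\|y-p\|^2\le\tfrac12\|x-p\|^2-R(q,y-z,e),\tag{8}$$

$$B\|e\|^2\le\|x-p\|\,\|\xi\|+\frac1{2\beta}\|\xi\|^2.\tag{9}$$

**Proof.** Let $d=P_K(z-\lambda\nabla g(z))-z$, so that $y=z+td$. Since $p=P_K(p-\lambda\nabla g(p))$ and $P_K$ is firmly nonexpansive, $\langle z-p+d,q+d\rangle\le0$. Lemma 2 gives $\langle z-p,q\rangle\ge\|q\|^2/s$. Thus

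$$\tfrac12\|y-p\|^2-\tfrac12\|z-p\|^2=t\langle z-p,d\rangle+\tfrac12\|td\|^2\le-\frac ts\|q\|^2-\langle q,td\rangle-A\|td\|^2.$$

Together with (4), this proves (8).

Inequality (4) can also be written $B\|e\|^2\le\frac12\|e\|^2-\langle z-p,v+\xi\rangle$. Since $s\le s_1$, we have $\langle z-p,v\rangle\ge\|v\|^2/(2t)$. By convexity, $\|e\|^2\le\|v\|^2/t+\|\xi\|^2/\beta$. These estimates and $\|z-p\|\le\|x-p\|$ give (9). ■

## 3 Main Results

We first identify the fixed points of $G\circ S$ in a range where $G$ need not be quasi-nonexpansive. For $\lambda L<4$, the inequality $\lambda L<s_1$ is the parameter condition of [7, Theorem 3.8] for the pair $G,S$.

**Lemma 6** *If (H) holds and $\lambda L\le s_1$, then $Fix(G\circ S)=\Gamma$.*

**Proof.** Take $s=s_1$. If $y=x$, then (8) gives $N\le0$. Hence $\xi=0$, and $e=0$ by (9). So $Sx=x$ and $Gx=x$, that is, $x\in\Gamma$. The reverse inclusion is clear. ■

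The next theorem contains all our sufficient conditions.

**Theorem 7** *Assume (H) and (2), and let $I-S$ be demiclosed at $0$. Let $\beta\in(0,1)$, $\lambda>0$, $x_0\in K$, and*

$$z_n=Sx_n,\qquad y_n=Gz_n,\qquad x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)y_n.$$

*Suppose that one of the following holds:*

*(a) $\lambda L\le\min\{s_1,s_2\}$;*

*(b) $S$ is nonexpansive and $\lambda L\le\min\{s_0,s_1\}$.*

*Then $\{x_n\}$ converges strongly to $P_\Gamma(0)$.*

**Proof.** Let $p=P_\Gamma(0)$, and let $s$ be the minimum appearing in (a) or (b). Inequality (4) remains true if $B$ is decreased, and $s_1=s_0$ when $B=\beta^2/(2t^2)$. In (b) we may therefore assume $B\le\beta^2/(2t^2)$, without changing $s$. By Lemma 4, one of three cases occurs:

- Case I: $s=s_1\le2A$.
- Case II: $2A<s=s_2<s_1$.
- Case III: $S$ is nonexpansive, $s=s_1$ and $B\le\beta^2/(2t^2)$.

Let $e_n,q_n,v_n,\xi_n,N_n$ be the quantities associated with $x_n$, and put

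$$a_n=x_{n+1}-z_n,\qquad u_n=x_{n+1}-x_n,\qquad\Delta_n=z_{n+1}-z_n.$$

The letter $C$ denotes constants that are independent of $n$ and may change from line to line.

**Step 1.** We construct numbers $W_n$ with $0\le W_n\le C\|x_n-p\|^2$, and a constant $\kappa\in[0,1/t)$, such that

$$D_n:=R(q_n,a_n,e_{n+1})+W_n-W_{n+1}\ge0\tag{10}$$

and, with $F_n=D_{n-1}+D_n$ for $n\ge1$,

$$\sqrt{N_n}\le\sqrt\kappa\,\|u_n\|+C\sqrt{F_n}.\tag{11}$$

In each case the upper bound on $W_n$ will follow from $h(z_n)\le\frac s2\|x_n-p\|^2$ and $\|\xi_n\|\le C\|x_n-p\|$.

Put $k=B/(A+B)$, $l_n=a_n+v_n$ and $m_n=e_{n+1}-v_n$. Then $\Delta_n=l_n+m_n$ and $u_n=l_n+\xi_n$. Expanding the squares gives

$$\begin{aligned}R(q_n,a_n,e_{n+1})&=E\|q_n\|^2+k\langle q_n,\Delta_n\rangle+A\|l_n\|^2+B\|m_n\|^2\\&=E\|q_n\|^2+k\langle q_n,\Delta_n\rangle+kA\|\Delta_n\|^2+(A+B)\|l_n-k\Delta_n\|^2.\end{aligned}\tag{12}$$

With $r_n=q_{n+1}-q_n-s\Delta_n$, the first inequality of Lemma 2 reads

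$$h(z_{n+1})-h(z_n)\le\langle q_n,\Delta_n\rangle+\frac s2\|\Delta_n\|^2-\frac1{2s}\|r_n\|^2.\tag{13}$$

*Case I.* Here $E=0$. Take $W_n=kh(z_n)$. By (12) and (13),

$$D_n\ge k\Big(A-\frac s2\Big)\|\Delta_n\|^2+(A+B)\|l_n-k\Delta_n\|^2+\frac k{2s}\|r_n\|^2\ge0.$$

Moreover,

$$\xi_{n+1}=m_n-(v_{n+1}-v_n)=(k\Delta_n-l_n)+\frac{(2A-s)\Delta_n-r_n}{2(A+B)}.$$

Thus $\|\xi_{n+1}\|^2\le CD_n$, also when $s=2A$. So (11) holds with $\kappa=0$.

*Case II.* The equation $\pi(s)=0$ gives $E=2k(s-2A)/s^2>0$. Put $c=k(4A-s)/s>0$. Then $Es+c=k$ and $Es^2/4+cs/2=kA$. Take $W_n=ch(z_n)$. By (12) and (13),

$$D_n\ge E\Big\|q_n+\frac s2\Delta_n\Big\|^2+(A+B)\|l_n-k\Delta_n\|^2+\frac c{2s}\|r_n\|^2\ge0.$$

Write $U\approx U'$ if $\|U-U'\|\le C\sqrt{F_n}$. For $j=n-1$ and $j=n$ we have

$$s\Delta_j\approx-2q_j,\qquad q_{j+1}\approx-q_j,\qquad a_j=l_j-v_j\approx-\frac bs\,q_j,$$

where $b$ is as in Lemma 4. Hence

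$$e_n=\Delta_{n-1}-a_{n-1}\approx\frac{2-b}s\,q_n,\qquad u_n=a_n+e_n\approx-\frac{2(b-1)}s\,q_n.$$

With $w=-u_n/(2(b-1))$, this says $q_n\approx sw$ and $e_n\approx(2-b)w$. By the equation in (6),

$$R\big(sw,-(2-b)w,(2-b)w\big)=2(b-1)(s-2A)\|w\|^2.$$

By (7), $\sqrt N$ is a continuous seminorm in $(q,e)$. Therefore (11) holds with

$$\kappa=\frac{s-2A}{2(b-1)}=\frac{(A+B)(s-2A)}{s-2A+2B}<A+\frac12=\frac1t.$$

The inequality uses $0<s-2A<1$.

*Case III.* Again $E=0$. Take

$$W_n=kh(z_n)+\frac B{2\beta}\|\xi_n\|^2.$$

We drop the index $n$ and put $d=v_{n+1}-v_n$, so that $\xi_{n+1}=m-d$. Lemma 2 and the nonexpansiveness of $S$ give

$$\frac kB\big(h(z_{n+1})-h(z_n)\big)\le2\langle v+d,\Delta\rangle-\frac{\|d\|^2}{2t},$$

$$0\le\langle d,\Delta\rangle-\frac{\|d\|^2}{2t},\qquad0\le\|l+\xi\|^2-\|\Delta\|^2.$$

Add these with weights $1$, $t/\beta$ and $t/(2\beta)$, and add $(\|m-d\|^2-\|\xi\|^2)/(2\beta)$ to both sides. We obtain

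$$\begin{aligned}\frac{W_{n+1}-W_n}B\le{}&2\langle v,\Delta\rangle+\Big[\frac1\beta\langle d,l+\beta\Delta\rangle-\frac{\|d\|^2}{2t}\Big]\\&+\frac{\|m\|^2-t\|\Delta\|^2}{2\beta}+\frac{t\|l\|^2-\|\beta\xi-tl\|^2}{2\beta^2}.\end{aligned}$$

The bracket is at most $t\|l+\beta\Delta\|^2/(2\beta^2)$. On the other hand, $A/B\ge t(1+\beta)/\beta^2$, so (12) gives

$$\frac1BR(q_n,a_n,e_{n+1})\ge2\langle v,\Delta\rangle+\frac{t(1+\beta)}{\beta^2}\|l\|^2+\|m\|^2.$$

Subtracting, and substituting $\Delta=l+m$, we find

$$\frac{D_n}B\ge\frac1{2\beta}\|tl-\beta m\|^2+\frac1{2\beta^2}\|\beta\xi-tl\|^2\ge0.$$

Since $\beta\xi-tl=\xi-tu$, inequality (11) holds with $\kappa=(A+B)t^2\le1/2$. This completes Step 1.

**Step 2.** For $n\ge1$ define

$$V_n=\tfrac12\|x_n-p\|^2-B\|e_n\|^2+W_n+\tfrac12D_{n-1}.$$

By (4) and Step 1,

$$\tfrac12\|z_n-p\|^2\le V_n\le C\|x_n-p\|^2+F_n.\tag{14}$$

Let $f_n=x_n-p+q_n-2Ae_n$. For $u\in H$ put

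$$\begin{aligned}\Psi_n(u)&=\tfrac12\|x_n+u-p\|^2-\tfrac12\|x_n-p\|^2+R(q_n,u-e_n,e_n)\\&=N_n+\langle f_n,u\rangle+\frac1t\|u\|^2.\end{aligned}$$

Then (8) and (10) say that

$$\Psi_n(y_n-x_n)\le0,\qquad V_{n+1}-V_n=\Psi_n(u_n)-\tfrac12F_n.\tag{15}$$

Set $\varepsilon_n=(1-\lambda_n)\alpha_n$, so that $(1-\alpha_n)(y_n-x_n)=u_n+\varepsilon_nx_n$. Multiply the first relation in (15) by $1-\alpha_n$ and use $1/(1-\alpha_n)\ge1+\alpha_n$. This gives

$$\langle f_n,u_n+\varepsilon_nx_n\rangle\le-(1-\alpha_n)N_n-\frac{1+\alpha_n}t\|u_n+\varepsilon_nx_n\|^2.$$

Consequently, with $\omega_n=\|q_n\|+\|e_n\|+\|u_n\|$ and a fixed constant $C_0$,

$$\Psi_n(u_n)\le\alpha_n\Big(N_n-\frac1t\|u_n\|^2\Big)-\varepsilon_n\langle x_n-p,x_n\rangle+C_0\varepsilon_n\omega_n\|x_n\|.\tag{16}$$

Because $\kappa<1/t$, (11) provides $\delta>0$ such that

$$(1+\delta)N_n\le\Big(\frac1t-\delta\Big)\|u_n\|^2+CF_n.$$

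Put $M_n=N_n+\|u_n\|^2+F_n$. Since $\alpha_n\to0$, the term $-\frac12F_n$ in (15) eventually absorbs every fixed multiple of $\alpha_nF_n$. So (15) and (16) give, for all large $n$,

$$V_{n+1}\le V_n-\varepsilon_nQ_n,\qquad Q_n:=\frac{\delta M_n}{1-\lambda_n}+\langle x_n-p,x_n\rangle-C_0\omega_n\|x_n\|.\tag{17}$$

Finally, (7), (9) and $q_n=2(A+B)(e_n-\xi_n)$ imply

$$\omega_n^2\le C\big(M_n+\|x_n-p\|\sqrt{M_n}\big).\tag{18}$$

**Step 3.** Let $J$ be an infinite set of indices along which $\limsup Q_n\le0$. We show that $V_{n+1}\to0$ along $J$.

By (18), for each $\eta>0$ we have $\omega_n\le\eta\|x_n-p\|+C_\eta\sqrt{M_n}$. Taking $\eta$ small and using Young's inequality, we get

$$Q_n\ge\Big(\frac\delta{1-\lambda_n}-C\Big)M_n+\frac14\|x_n-p\|^2-C.$$

As $\lambda_n\to1$, it follows that along $J$ the sequence $\{x_n\}$ is bounded and $M_n\to0$. By (18), $\omega_n\to0$ along $J$. Thus, along $J$, both $x_n-Sx_n$ and $y_n-x_n$ tend to $0$. So does $w_n-z_n=(y_n-z_n)/t$, where $w_n=P_K(z_n-\lambda\nabla g(z_n))$.

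Convexity and the projection inequality give

$$g(z_n)-g(p)\le\langle\nabla g(z_n),z_n-w_n\rangle+\frac1\lambda\langle z_n-w_n,w_n-p\rangle,$$

and the right side tends to $0$ along $J$. By the weak lower semicontinuity of $g$ and the demiclosedness of $I-S$, every weak cluster point of $\{x_n\}_{n\in J}$ lies in $\Gamma$. Since $p=P_\Gamma(0)$, we get $\liminf_J\langle x_n-p,p\rangle\ge0$. Therefore

$$Q_n\ge\|x_n-p\|^2-o(1)\qquad(n\in J).$$

Hence $x_n\to p$ and $Q_n\to0$ along $J$. By (14) and (17), $V_{n+1}\to0$ along $J$, as claimed.

Suppose first that $Q_n>0$ for all large $n$. Then $\{V_n\}$ is eventually decreasing. Also $\liminf Q_n=0$, because $V_n\ge0$ and $\sum\varepsilon_n=\infty$. The claim gives $V_n\to0$.

Otherwise, let $\tau(n)$ be the largest $j<n$ with $Q_j\le0$. Then $\tau(n)\to\infty$, and (17) and the claim give $V_n\le V_{\tau(n)+1}\to0$.

In both cases $z_n\to p$ by (14), and so $y_n=Gz_n\to p$. Since

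$$\|x_{n+1}-p\|\le\alpha_n\|x_n-p\|+\|y_n-p\|+\varepsilon_n\|p\|$$

and $\alpha_n\to0$, we conclude that $x_n\to p$. ■

We now give one counterexample for each of $s_1$, $s_0$ and $s_2$. From here on, $\beta_n\equiv\beta$ and $\theta_n\equiv\theta$ belong to $(0,1)$, and $B=\theta/(2(1-\theta))$. The numbers $\lambda,L>0$ are fixed, as are arbitrary sequences satisfying (2). In the three lemmas below, $T_2=I$ and $S=\theta I+(1-\theta)T_1$.

**Lemma 8** *If $\lambda L>s_1$, there is an admissible problem in $\mathbb R^2$, with $T_1$ nonexpansive and $\Gamma=\{0\}$, such that $\|x_n\|\to\infty$ for some $x_0\in K$.*

**Proof.** Put $s=\lambda L>2$ and identify $\mathbb R^2$ with $\mathbb C$. For small $\phi>0$ let

$$g(x)=\frac L2\big(\operatorname{Im}(xe^{-i\phi/2})\big)^2,\qquad K=\{x:\operatorname{Im}(xe^{-i\phi})\le0\}.\tag{19}$$

Then $1\in K$, while $1-\lambda\nabla g(1)=1-\frac s2+\frac s2e^{i\phi}$ lies outside $K$. Its projection onto $K$ is $re^{i\phi}$, where $r=1+(\frac s2-1)(1-\cos\phi)$. So $\gamma:=G(1)=\beta+tre^{i\phi}$ satisfies

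$$|\gamma|^2=1+t\Big(\frac s2-1-\beta\Big)\phi^2+O(\phi^4),\qquad\arg\gamma=t\phi+O(\phi^3).\tag{20}$$

By the inverse function theorem there is $\psi=t\phi/(1-\theta)+O(\phi^3)$ for which

$$\Lambda:=\big(\theta+(1-\theta)e^{-i\psi}\big)\gamma$$

is real and positive. We have $|\theta+(1-\theta)e^{-i\psi}|^2=1-2Bt^2\phi^2+O(\phi^4)$. Hence

$$\Lambda^2=1+\frac t2(s-s_1)\phi^2+O(\phi^4).\tag{21}$$

Fix a small $\phi$ with $\Lambda>1$, and define $T_1x=P_K(e^{-i\psi}x)$. This mapping is nonexpansive. Its only fixed point is $0$, because $P_K$ strictly decreases the norm of every point outside $K$. The problem is admissible by the demiclosedness principle for nonexpansive mappings [5, Corollary 4.28], and $\Gamma=\{0\}$.

The argument of $e^{-i\psi}\gamma$ lies in $(\phi-\pi,\phi)$, so this point belongs to $K$. Thus $S\gamma=\Lambda$. Both $S$ and $G$ are positively homogeneous, so $GS\gamma=\Lambda\gamma$. For $x_0=\gamma$ we get

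$$x_n=\gamma\prod_{j<n}\big(\alpha_j\lambda_j+(1-\alpha_j)\Lambda\big).$$

The factors are positive and tend to $\Lambda>1$. ■

**Lemma 9** *If $\lambda L>s_0$, there is an admissible problem in $\mathbb R$, with $T_1=I$ and $\Gamma=\{0\}$, such that $|x_n|\to\infty$ for every $x_0\ne0$.*

**Proof.** Let $K=\mathbb R$ and $g(x)=L'x^2/2$, where $s_0/\lambda<L'\le L$. Then

$$x_{n+1}=\big(\alpha_n\lambda_n+(1-\alpha_n)(1-t\lambda L')\big)x_n.$$

The factors tend to $1-t\lambda L'<-1$. For all but countably many $L'$, none of them vanishes. ■

In the third example the iterates oscillate across a narrow wedge. The mapping $T_1$ shortens every nonzero vector, yet it amplifies the oscillation.

**Lemma 10** *Let $s_1>2A$ and $\lambda L>s_2$. There is an admissible problem in $\mathbb R^3$ in which $T_1$ is Lipschitz, $\|T_1x\|\le c\|x\|$ for some $c<1$, and $\|x_n\|\to\infty$ for some $x_0\in K$.*

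**Proof.** Put $s=\lambda L$ and take $b,\mu,\nu$ from Lemma 4.

**Step 1.** We first work in the plane, with points $x=(x',x'')$. For small $\phi>0$ let

$$K_0=\{x:|x''|\le\mu\phi x'\},\qquad g(x)=\frac L2(x'')^2,\qquad z^\pm=(1,\pm\phi).$$

Since $\mu<s-1$, the point $z^\pm-\lambda\nabla g(z^\pm)=(1,\mp(s-1)\phi)$ lies outside $K_0$. Its projection onto $K_0$ is

$$\frac{1+\mu(s-1)\phi^2}{1+\mu^2\phi^2}\,(1,\mp\mu\phi).$$

Therefore

$$y^\pm:=Gz^\pm=\big(\rho,\ \mp(b-1)\phi+O(\phi^3)\big),\qquad\rho=1+t\mu(s-1-\mu)\phi^2+O(\phi^4).$$

Define $w^\pm$ by $\theta y^\pm+(1-\theta)w^\pm=z^\mp$. Then

$$w^\pm=\big(1+O(\phi^2),\ \mp(1+\nu)\phi+O(\phi^3)\big).$$

As $1+\nu<\mu$, these points are interior to $K_0$ for small $\phi$. By (5) and (6),

$$\begin{aligned}\frac{1-\theta}2\big(\|w^\pm\|^2-\|y^\pm\|^2\big)&=\tfrac12\|z^\mp\|^2-\tfrac12\|y^\pm\|^2+B\|z^\mp-y^\pm\|^2\\&=\big[(t-b)s+Ab^2+B(2-b)^2\big]\phi^2+O(\phi^4)\\&=-(b-t)(s-s_2)\phi^2+O(\phi^4).\end{aligned}$$

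Since $b>1$, we can fix $\phi$ so that $w^\pm$ are interior to $K_0$, $\|w^\pm\|<\|y^\pm\|$, and $y^+$ and $y^-$ have different slopes.

**Step 2.** For $\Lambda\ge1$ consider the linear maps

$$U^\pm x=\frac1{1-\theta}\Big(\frac{\Lambda x'}\rho z^\mp-\theta x\Big).$$

When $\Lambda=1$ we have $U^\pm y^\pm=w^\pm$. By continuity we can fix $\Lambda>1$, $c_0<1$ and disjoint open intervals $I^\pm$ around the slopes of $y^\pm$ such that

$$U^\pm x\in K_0\quad\text{and}\quad\|U^\pm x\|\le c_0\|x\|\qquad\text{whenever }x\in K_0\setminus\{0\},\ x''/x'\in I^\pm.$$

Choose Lipschitz functions $\chi^\pm:\mathbb R\to[0,1]$, supported in $I^\pm$ and equal to $1$ near the slope of $y^\pm$. Set $T_00=0$ and, for $x\ne0$,

$$T_0x=\chi^+(x''/x')\,U^+x+\chi^-(x''/x')\,U^-x.$$

Then $T_0:K_0\to K_0$ is positively homogeneous and Lipschitz, and $\|T_0x\|\le c_0\|x\|$.

Let $K^\pm$ be the set of nonzero $x\in K_0$ with $\chi^\pm(x''/x')=1$. If (1) is run with $T_0$ and $x_n\in K^\pm$, then $z_n=(\Lambda x_n'/\rho)z^\mp$ and $y_n=(\Lambda x_n'/\rho)y^\mp$. Hence

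$$\frac{x_{n+1}}{x_n'}=\frac\Lambda\rho\,y^\mp+O(\alpha_n),$$

uniformly in $x_n$. So there is $n_0$ such that, for $n\ge n_0$,

$$x_n\in K^\pm\quad\Longrightarrow\quad x_{n+1}\in K^\mp\ \text{ and }\ x_{n+1}'\ge\frac{1+\Lambda}2\,x_n'.\tag{22}$$

**Step 3.** A third coordinate delays the oscillation until time $n_0$. Let

$$\zeta_0=1,\qquad\zeta_{n+1}=\big(\alpha_n\lambda_n+(1-\alpha_n)\theta\big)\zeta_n.$$

This sequence is positive and strictly decreasing. Take $c_1>0$ with $c:=(c_0^2+c_1^2)^{1/2}<1$. Choose a Lipschitz function $\chi\ge0$ that is positive at $\zeta_{n_0}$, vanishes at every other $\zeta_n$, and satisfies $\chi(\zeta)\|z^+\|\le c_1|\zeta|$.

On $K=K_0\times\mathbb R$ define

$$T_1(x,\zeta)=\big(T_0x+\chi(\zeta)z^+,\ 0\big),$$

and let $g$ be independent of $\zeta$. Then $T_1$ maps $K$ into $K$, it is Lipschitz, and $\|T_1(x,\zeta)\|\le c\|(x,\zeta)\|$. It follows that $T_1$ is quasi-nonexpansive, $I-T_1$ is demiclosed at $0$, and $\Gamma=\{0\}$.

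Start (1) at $(0,0,1)$. The third coordinate of the $n$-th iterate is $\zeta_n$. The planar component is $0$ for $n\le n_0$, and it is a positive multiple of $y^+$ for $n=n_0+1$. Afterwards it follows the planar iteration, so it tends to infinity by (22). ■

We can now answer Questions 1 and 2.

**Theorem 11** *Let $\beta_n\equiv\beta$ and $\theta_n\equiv\theta$ belong to $(0,1)$, let $\lambda,L>0$, and fix sequences satisfying (2). Algorithm (1) converges strongly to $P_\Gamma(0)$ for every admissible problem and every $x_0\in K$ if and only if*

$$\lambda L\le\min\{s_1,s_2\}.$$

*Otherwise, $\|x_n\|\to\infty$ for some starting point in an admissible problem with $\dim H\le3$, $K$ a polyhedral cone, $g$ quadratic, $T_1$ Lipschitz and $T_2=I$.*

**Proof.** Sufficiency is Theorem 7(a). If $\lambda L>s_1$, apply Lemma 8. If $s_2<\lambda L\le s_1$, then $s_1>2A$ by Lemma 4, and Lemma 10 applies. ■

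**Theorem 12** *With parameters as in Theorem 11, algorithm (1) converges strongly to $P_\Gamma(0)$ for every admissible problem with $T_1$ nonexpansive and every $x_0\in K$ if and only if*

$$\lambda L\le\min\Big\{\frac2{1-\beta},\ 2(1+\beta)+\frac{2(1-\beta)\theta}{1-\theta}\Big\}.$$

**Proof.** The bound is $\min\{s_0,s_1\}$. Use Theorem 7(b) and Lemmas 8 and 9. ■

**Theorem 13** *With parameters as in Theorem 11, algorithm (1) converges strongly to $P_\Omega(0)$ for every admissible problem with $T_1=T_2=I$ and every $x_0\in K$ if and only if $\lambda L\le2/(1-\beta)$.*

**Proof.** The mapping $S=I$ satisfies (4) for every $B$. Apply Theorem 7(b) with $B$ large, and Lemma 9. ■

**Remark 1** *Since $s_0\to2$ as $\beta\to0$, the constant $2$ in Theorem 1 is the best one that is independent of $\beta$. By Lemma 4, it is not the best one for any fixed $\beta$ and $\theta$.*

**Remark 2** *The bound in Lemma 6 is also exact. Suppose $\lambda L>s_1$, and in (19) replace $L$ by $L'$, where $2(1+\beta)\le\lambda L'\le\lambda L$. For a small fixed $\phi$, formula (21) and continuity give a value of $L'$ with $\Lambda=1$. Then $\gamma\in Fix(G\circ S)\setminus\Gamma$.*

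## 4 Application to Some Nonlinear Problems

We now add an equilibrium constraint, as in [12, Section 4].

**Problem 1** *Given a bifunction $\Phi:K\times K\to\mathbb R$ and a quasi-nonexpansive mapping $T:K\to K$, find $x^*\in\Omega\cap Fix(T)$ such that $\Phi(x^*,y)\ge0$ for all $y\in K$.*

We make the usual assumptions on $\Phi$. It vanishes on the diagonal and satisfies $\Phi(x,y)+\Phi(y,x)\le0$. It is upper semicontinuous along segments in the first variable, and convex and lower semicontinuous in the second.

**Lemma 14 ([8])** *For every $x\in H$ there is a unique $z=T^\Phi_\lambda x\in K$ such that*

$$\lambda\Phi(z,y)+\langle y-z,z-x\rangle\ge0\qquad\text{for all }y\in K.$$

*The mapping $T^\Phi_\lambda$ is firmly nonexpansive, and its fixed points are the equilibria of $\Phi$.*

**Theorem 15** *Take parameters as in Theorem 11. Consider those instances of Problem 1 for which $T_1=T$ and $T_2=T_\lambda^\Phi$ give an admissible problem.*

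*(i) Algorithm (1) converges strongly to the solution of least norm, for all such instances and all $x_0\in K$, if and only if $\lambda L\le\min\{s_1,s_2\}$.*

*(ii) It does so for all such instances with $T=I$ and all $x_0\in K$ if and only if*

$$\lambda L\le\min\Big\{\frac2{1-\beta},\ 4+\frac{4(1-\beta)\theta}{1-\theta}\Big\}.\tag{23}$$

**Proof.** Part (i) follows from Theorem 11, because $T^\Phi_\lambda=I$ on $K$ when $\Phi=0$.

For (ii), put $\theta'=(1+\theta)/2$. Then $S=\theta'I+(1-\theta')(2T^\Phi_\lambda-I)$. This mapping is nonexpansive and satisfies (4) with $B=\theta'/(2(1-\theta'))$. For this $B$, the number $s_1$ is the second entry in (23). Theorem 7(b) gives sufficiency.

If $\lambda L$ exceeds the first entry, use Lemma 9 with $\Phi=0$. If it exceeds the second, take $K,g,\gamma,\psi,\Lambda$ from the proof of Lemma 8, with $\theta'$ in place of $\theta$. Let

$$\Phi(x,y)=\lambda^{-1}\tan(\psi/2)\,\langle ix,y-x\rangle.$$

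This bifunction satisfies our assumptions, and $0$ solves Problem 1. The point $z=\frac12(1+e^{-i\psi})\gamma$ belongs to $K$ and satisfies $(1+i\tan(\psi/2))z=\gamma$. Hence $T^\Phi_\lambda(r\gamma)=rz$ and $S(r\gamma)=r\Lambda$ for all $r>0$. The iterates starting from $\gamma$ are therefore those of Lemma 8, and they tend to infinity. ■

## 5 Open Problems

Our thresholds concern constant relaxation parameters and objectives defined on the whole space. Each restriction leads to a question.

(i) What is the exact range of stepsizes when $\beta_n$ and $\theta_n$ may vary arbitrarily in given compact subintervals of $(0,1)$?

(ii) Do Theorems 11–13 remain true when $g$ is convex and smooth only on $K$? The counterexamples still apply, but the proof of Theorem 7 uses the first inequality of Lemma 2, which is a statement about functions on all of $H$.
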